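\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{dfn}{Definition}
\newtheorem*{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem*{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}

\title{Divergence of Lasserre's hierarchy: all possible limit sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a polynomial optimization problem (POP) has several minimizers, the optimal pseudo-moments of its Lasserre relaxations are only known to converge along subsequences, and a poor choice of solutions can make them oscillate. This note asks whether a good choice always exists, and shows that it does not. Any bounded orbit of a polynomial map can be imposed on all optimal solutions of the hierarchy of a single POP, exactly and at the pace of one iterate per order. For rational data, we determine the sets of measures at which the hierarchy can accumulate: up to auxiliary variables, they are the accumulation sets of computable sequences. In particular, the hierarchy can be forced to accumulate at every optimal measure, and convergence of its solutions is undecidable for problems with two minimizers. An explicit example in three variables is also given.

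\begin{center}\textbf{Keywords}\end{center}
Lasserre hierarchy; polynomial optimization; pseudo-moments; invariant measures; computability.
\end{abstract}

\section{Introduction}

Let $f,g_1,\ldots,g_m\in\R[X]$, $X=(X_1,\ldots,X_N)$, with $g_1=1$ and $g_m=R^2-\|X\|^2$, and consider the POP
\begin{equation}\label{pop}
f^\star:=\min\ f(X)\qquad\text{s.t.}\quad g_j(X)\ge0,\quad j=1,\ldots,m,
\end{equation}
assumed feasible. An equation stands for two opposite inequalities. The moment relaxation of order $d$ \cite{lasserre} is the following problem over linear functionals $L$ on the space $\R_{2d}[X]$ of polynomials of degree at most $2d$:
\begin{equation}\label{mom}
f_d:=\min\ L(f)\qquad\text{s.t.}\quad L(1)=1,\qquad L(g_jp^2)\ge0\ \text{ for }\deg p\le d-\lceil\deg g_j/2\rceil .
\end{equation}

In 2005, Schweighofer \cite[Theorem 12]{schweighofer} proved that the solutions of \eqref{mom} approach the set of probability measures on the minimizers of \eqref{pop}. Schlosser \cite{schlosser} showed that they do so at a polynomial rate. For the generalized moment problem, Tacchi \cite{tacchi} proved convergence of the solutions when the optimal measure is unique, and convergence of a subsequence otherwise. He observed that there might then be several accumulation points, or infinitely many, and gave the following illustration.

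\begin{ex}[An avoidable oscillation, {\cite[Section 4]{tacchi}}]
When $x(1-x)$ is minimized on $[0,1]$, the Dirac measures $\delta_0$ and $\delta_1$ solve every relaxation. A solver could therefore return $\delta_{d\bmod2}$ at order $d$.
\end{ex}

The solver could just as well return $\delta_0$ at every order, and the solutions computed in \cite{tacchi} do appear to converge. This suggests two questions. \emph{Can the solutions of \eqref{mom} always be chosen so that they converge? If not, which sets of accumulation points can a problem force on them?}

This note answers the first question in the negative, and the second by a characterization.

\begin{rem}[Normalization]
The relaxations are invariant under rescaling of $X$. Hence the unit ball assumption of \cite{tacchi} can be met in all that follows, and its bounded mass assumption holds because $L(1)=1$. Only uniqueness is dropped.
\end{rem}

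\section{Notations and theorem statements}

A POP or a basic semialgebraic set is \emph{rational} if its data have rational coefficients. We write $\mathcal P(\bY)$ for the probability measures on a compact set $\bY$, with the weak-$\ast$ topology.

\begin{dfn}[Optimal sequence]
An \emph{optimal sequence} is a sequence $(L_d)_d$ in which $L_d$ solves \eqref{mom}. A measure $\mu$ is an \emph{accumulation point} of it if, along some subsequence, $L_d(p)\to\int p\,d\mu$ for all polynomials $p$.
\end{dfn}

\begin{fact}[Compactness, {\cite[Lemma 5 to Corollary 8]{tacchi}}, {\cite[Theorem 12]{schweighofer}}]
Each relaxation has a solution, and feasible functionals satisfy $|L(X^\alpha)|\le R^{|\alpha|}$. Every subsequence of an optimal sequence has an accumulation point. Every accumulation point is a probability measure on the set of minimizers of \eqref{pop}.
\end{fact}

In the statements below, the variables are split as $X=(y,X')$, where $y\in\R^k$ and $X'$ is auxiliary. When the set of minimizers is $\bY\times\{0\}$, the Fact shows that all pseudo-moments involving $X'$ tend to zero. The pseudo-moments in $y$ then determine the asymptotic behavior of the whole sequence.

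\begin{thm}[Prescribed orbits]\label{thm:orbit}
Let $F:\R^k\to\R^k$ be a polynomial map, and suppose that the orbit $(F^i(y_0))_{i\ge0}$ lies in a compact basic semialgebraic set $\bY$. There is a POP with set of minimizers $\bY\times\{0\}$ such that, for all large $d$, every solution $L_d$ of \eqref{mom} satisfies
\[
L_d(p(y))=p\big(F^d(y_0)\big)\qquad\text{for all }p\in\R_{2d}[y].
\]
The POP is rational if $\bY$, $F$ and $y_0$ are.
\end{thm}

With $\bY=\{0,1\}$, $F(y)=1-y$ and $y_0=0$, the oscillation $\delta_{d\bmod2}$ becomes unavoidable. With $\bY=[0,1]$ and the logistic map, the usual estimate $L_d(y)$ of a minimizer obeys $L_{d+1}(y)=4L_d(y)(1-L_d(y))$.

\begin{dfn}[Computable sequence of measures]
A sequence $(\nu_j)_{j\ge1}$ is \emph{computable} if $\nu_j$ is the uniform measure on a finite list of points of $\Q^k$ that an algorithm produces on input $j$. Repetitions are allowed, and all the lists must lie in a common bounded set.
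\end{dfn}

\begin{thm}[All possible limit sets]\label{thm:main}
Let $\bY\subset\R^k$ be a nonempty compact rational basic semialgebraic set, and let $\Lambda\subset\mathcal P(\bY)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda$ is the set of accumulation points of a computable sequence of measures.
\item[(ii)] There is a rational POP with set of minimizers $\bY\times\{0\}$ for which the set of accumulation points of \emph{every} optimal sequence is $\{\nu\otimes\delta_0:\nu\in\Lambda\}$.
\item[(iii)] There is a rational POP for which $\Lambda$ is the set of $y$-marginals of the accumulation points of all optimal sequences taken together.
\end{enumerate}
The POP in (ii) can be computed from $\bY$ and the algorithm in (i).
\end{thm}

\begin{rem}[Contribution w.r.t.\ earlier work]
The results of \cite{schweighofer,tacchi,schlosser} place the accumulation points among the optimal measures. Theorem~\ref{thm:main} shows that computability is the only other general restriction. We know of no earlier instance of \eqref{pop} without a convergent optimal sequence.

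The proof starts from an exactly solved univariate problem of Henrion and Safey El Din \cite{hs}, which simplifies Stengle's example \cite{stengle,henrion}. The main new step is Proposition~\ref{prop:hide}. It makes the solutions of \eqref{mom} satisfy the invariance equations that \cite{khm,mfh} impose as moment constraints, although a POP has no such constraints.

The form of Theorem~\ref{thm:main} is borrowed from the descriptions of limit measures of cellular automata \cite{hms} and of zero-temperature limits of lattice models \cite{gst}. The idea of computing on a negligible part of an orbit and repeating the result on the rest also comes from \cite{hms}.
\end{rem}

\section{Proof of Theorems \ref{thm:orbit} and \ref{thm:main}}

We first collect three tools. We then hide a stationary measure in a POP, show that stationarity can pin down the run of a machine, and choose the machine.

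\subsection{Three tools}

Throughout, $\gamma(x):=x^3(1-x)$ and $\eps_n:=1/(4n(n-1))$. The next statement is contained in \cite[Lemmas 8, 9, 11 and the proof of Theorem 2]{hs}, after the substitution $x\mapsto1-2x$.

\begin{lem}[Henrion and Safey El Din]\label{lem:hs}
For $n\ge2$ there are coprime polynomials $A_n,B_n$, of degrees $n$ and $n-2$, with $A_n(0)=1$ and
\begin{equation}\label{pell}
x+\eps_n=\eps_n\,(A_n^2+\gamma B_n^2).
\end{equation}
The polynomial $A_n$ has $n-1$ simple roots in $(0,1)$ and one negative root. There is a probability measure $\mu_n$ on these roots such that the form $\langle p,q\rangle:=\int\gamma pq\,d\mu_n$ is positive semidefinite on $\R_{n-2}[x]$, and $\langle B_n,q\rangle=0$ for all $q\in\R_{n-2}[x]$.
\end{lem}

Integrating \eqref{pell} gives $\int x\,d\mu_n=-\eps_n$. Differentiating it at $0$ shows that the reciprocals of the roots of $A_n$ add up to $-A_n'(0)=-1/(2\eps_n)$. The negative root is therefore larger than $-2\eps_n$, and $\mu_n$ is supported in $[-1/4,1]$. Since $x\gamma$ and $x(1-x)\gamma$ are nonnegative there, we have $\langle xq,q\rangle\ge0$ for all $q$, and
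\[
\langle(1-x)q,q\rangle=\langle(1-x)q,(1-x)q\rangle+\langle x(1-x)q,q\rangle\ge0\qquad\text{if }\deg q\le n-3 .
\]
Taking convex combinations of $1+x$ and $1-x$, we get
\begin{equation}\label{lower}
\langle(1+\beta x)q,q\rangle\ge0\qquad\text{for }|\beta|\le1,\ \deg q\le n-3 .
\end{equation}

The second tool is a version of the well-known ideal property of the kernel of a moment matrix \cite{llr}.

\begin{lem}[Null polynomials]\label{lem:null}
If $L$ is feasible for \eqref{mom}, $\deg q\le d$ and $L(q^2)=0$, then $L(qp)=0$ whenever $\deg(qp)\le2d$.
\end{lem}
\begin{proof}
If $\deg q<d$, the ball constraint gives $\sum_iL((X_iq)^2)\le R^2L(q^2)=0$. By induction, $L((X^\alpha q)^2)=0$ whenever $\deg(X^\alpha q)\le d$. The Cauchy--Schwarz inequality then gives $L(X^\alpha q\,p)=0$ for $\deg p\le d$.
\end{proof}

The third tool lets us choose the spaces of multipliers. Let $V$ be spanned by finitely many monomials in some variables $Z$, including $1$ and each variable. Let $V^j$ be the span of the products of $j$ elements of $V$. Attach a variable $X_i$ to each nonconstant monomial of $V$, so that the $Z$ are among the $X$. The substitution $\pi:\R[X]\to\R[Z]$ maps $\R_j[X]$ onto $V^j$.

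\begin{lem}[Changing the notion of degree]\label{lem:lift}
One can compute finitely many rational equations in $X$ that define the graph of the monomial map and have the following property. For all large $d$, a functional on $\R_{2d}[X]$ satisfies their localizing constraints if and only if it factors through $\pi$.
\end{lem}
\begin{proof}
The homogenization of $\ker\pi$ is a finitely generated ideal, and elimination provides rational generators. Let $2D$ bound their degrees, and take as equations a rational basis of $\ker\pi\cap\R_{2D}[X]$. For $d\ge D$, their products with $\R_{2d-2D}[X]$ span $\ker\pi\cap\R_{2d}[X]$. Squares span $\R_{2d-2D}[X]$, so the localizing constraints make the functional vanish on these products. The converse is clear.
\end{proof}

Given a problem in the variables $Z$, its \emph{$V$-lift} is the POP in $X$ obtained by keeping the cost and constraints as written, and adding these equations and a ball constraint. For large $d$, a feasible $L$ is then a functional on $V^{2d}$, and a constraint $g\in\R[Z]$ reads $L(gp^2)\ge0$ for $p\in V^{d-\lceil\deg g/2\rceil}$.

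\subsection{Hiding a stationary measure in a POP}

Consider variables $s=(v,w,u)\in\R^l\times\R^l\times\R^{l'}$, to be thought of as a state, the next state and some controls. Let $h_1,\ldots,h_J\in\R[t,s]$, where $t$ is a scalar parameter.

\begin{dfn}[Stationary functional]
For large $n$, a linear functional $M$ on $\R_{7n}[s]$ is \emph{$n$-stationary} if $M(1)=1$ and, for all $j$ and all polynomials $p,c$ of degree at most $3n$,
\[
M(p^2)\ge0,\qquad M\big(h_j(1/n,s)\,p^2\big)\ge0,\qquad M(c(v))=M(c(w)).
\]
\end{dfn}

\begin{prop}[Hidden stationarity]\label{prop:hide}
Let $\bY\subset\R^k$ be compact basic semialgebraic, let $O:\R^l\to\R^k$ be linear and let $\rho$ be an integer. Suppose that for all large $n$ there is a probability measure $P_n$ on
\[
\{s:\ \|s\|\le\rho,\ Ov\in\bY,\ h_j(1/n,s)\ge0\text{ for all }j\}
\]
under which $v$ and $w$ have the same law. Then there is a POP with set of minimizers $\bY\times\{0\}$ and the following property. For all large $d$ and every solution $L$ of \eqref{mom}, there is a $(d-1)$-stationary $M$ such that
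\[
L(p(y))=M(p(Ov))\qquad\text{for all }p\in\R_{2d}[y].
\]
If the data are rational, the POP is rational and can be computed from them.
\end{prop}

The idea is to multiply the constraint $\gamma(x)\ge0$ by $1\pm ex$, where $e$ is a new variable. Under $\mu_n$, the localizing forms stay nonnegative except in the direction $B_n$, where they are proportional to $\pm e$. This direction has top degree in $x$, and $V$ decides which variables its coefficient may depend on. The constraints then say that $e$ has conditional mean zero given those variables.

\begin{proof}
\emph{Step 1: the problem.} Let $z:=(e,\psi,s)$ with $e\in\R$ and $\psi\in\R^l$. Append to the list of constraints $h_j\ge0$ the conditions
\begin{equation}\label{bit}
e^2=1,\qquad(1+e)(\psi-v)=0,\qquad(1-e)(\psi-w)=0,\qquad1+2\rho^2-\|z\|^2\ge0 .
\end{equation}
We use variables $\tilde z=(\tilde e,\tilde\psi,\tilde v,\tilde w,\tilde u)$ that stand for $tz$. Put $\tilde h_j(t,\tilde z):=t^{D_j}h_j(t,\tilde z/t)$, with $D_j:=\max(1,\deg h_j)$. These are polynomials that vanish at the origin. With $\tau:=t(2-t)$, consider the following problem in $Z=(y,t,x_1,x_2,\tilde z)$:
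\begin{align}
\min\quad&f:=x_1+x_2+6\tau x_1+t^3\notag\\
\text{s.t.}\quad&y\in\bY,\quad ty=O\tilde v,\quad t\ge0,\quad\tau\ge0,\quad\tilde h_j\ge0\ \text{ for all }j,\label{easy}\\
&\tau\gamma(x_1)\ge0,\qquad\gamma(x_i)(1\pm\tilde ex_i)\ge0\quad(i=1,2).\label{hard}
\end{align}
Our POP is its $V$-lift for
\[
V:=\operatorname{span}(y_1,\ldots,y_k)+\R_4[t,\tilde z]+x_1\R_4[\tilde v]+x_2\R_4[\tilde\psi].
\]
The radius $R$ is an integer such that the ball contains $\bY\times\{0\}$ and the lifted supports of the measures of Step~2, which are uniformly bounded.

Adding the two signs in \eqref{hard} gives $\gamma(x_i)\ge0$, that is, $x_i\in[0,1]$. So $f\ge0$ on the feasible set, with equality only if $x_1=x_2=t=0$. The scaled form $(1+2\rho^2)t^2\ge\|\tilde z\|^2$ of the last condition in \eqref{bit} then gives $\tilde z=0$. Conversely, every point of $\bY\times\{0\}$ is feasible. This is therefore the set of minimizers.

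From now on $d$ is large, $n:=d-1$, and we drop the index $n$ from $\eps,A,B$. The five constraints \eqref{hard} have degree $6$, so their multipliers range over $V^{n-2}$.

\smallskip
\emph{Step 2: a feasible functional.} Draw independently $s\sim P_n$, a uniform sign $e$, and $x_1,x_2\sim\mu_n$. Let $\psi:=v$ if $e=1$ and $\psi:=w$ otherwise. Put $t:=1/n$, $\tilde z:=z/n$ and $y:=Ov$. We claim that the expectation $\mathbb E$ is feasible at order $d$. All constraints other than \eqref{hard} hold pointwise.

Let $p\in V^{n-2}$. Its degree in $x_1$ is at most $n-2$, so integrating first in $x_1$ gives $\mathbb E[\tau\gamma(x_1)p^2]\ge0$. By the choice of $V$, its coefficient of $x_1^{n-2}$ depends on $\tilde v$ only. Hence $p=c(\tilde v)B(x_1)+q$, where $q$ has degree at most $n-3$ in $x_1$. As $B$ is orthogonal to $\R_{n-2}[x_1]$,
\[
\int\gamma(x_1)(1\pm\tilde ex_1)\,p^2\,d\mu_n(x_1)=\pm\,\tilde e\,c(\tilde v)^2\,\langle x_1B,B\rangle+\langle(1\pm\tilde ex_1)q,q\rangle .
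\]
The second term is nonnegative by \eqref{lower}. The first has mean zero because $e$ is independent of $v$. For $x_2$ the computation is the same, with $\tilde\psi$ in place of $\tilde v$, and
\[
\mathbb E[e\,c(\tilde\psi)^2]=\tfrac12\mathbb E[c(\tilde v)^2]-\tfrac12\mathbb E[c(\tilde w)^2]=0 .
\]
This proves the claim.

\smallskip
\emph{Step 3: a matching certificate.} With $\chi:=2/n+6\eps$, expansion gives
\begin{equation}\label{cert}
f+2\eps+\chi/n^2=(1+6\tau)(x_1+\eps)+(x_2+\eps)+(t+\chi)(t-1/n)^2 .
\end{equation}
By \eqref{pell}, the right-hand side is a combination with positive coefficients of
\[
A(x_i)^2,\quad\tau A(x_1)^2,\quad\gamma(x_i)(1\pm\tilde ex_i)B(x_i)^2,\quad\tau\gamma(x_1)B(x_1)^2,\quad(t-1/n)^2,\quad t(t-1/n)^2 .
\]
Every feasible functional is nonnegative on these terms, since $A(x_i)\in V^{d-1}$ and $B(x_i)\in V^{n-2}$. The functional of Step~2 vanishes on the right-hand side of \eqref{cert}. Hence $f_d=-2\eps-\chi/n^2$, and every optimal $L$ vanishes on each term. Fix such an $L$.

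\smallskip
\emph{Step 4: the hidden moment constraints.} The form $(p,q)\mapsto L(\gamma(x_i)(1\pm\tilde ex_i)pq)$ is positive semidefinite on $V^{n-2}$ and vanishes at $p=q=B(x_i)$. So $B(x_i)$ lies in its kernel. Adding and subtracting the two signs gives
\begin{equation}\label{ker}
L\big((\gamma B)(x_i)\,p\big)=L\big((\gamma B)(x_i)\,\tilde ex_i\,p\big)=0\qquad\text{for }p\in V^{n-2}.
\end{equation}
Moreover, $L(A(x_i)p)=0$ for $p\in V^{d+1}$, by Lemma~\ref{lem:null}.

The polynomials $A$ and $\gamma B$ are coprime, of degrees $n$ and $n+2$. We may thus write
\[
1=UA+(xW+\beta)\,\gamma B,\qquad\deg U\le d,\quad\deg W\le n-2,\quad\beta\in\R .
\]
Let $\deg c\le3n$. For $n\ge9$ we have $3n+1\le4(n-2)$, so that
\[
\tilde e\,c(\tilde v)\,U(x_1)\in V^{d+1},\qquad c(\tilde v)\,W(x_1)\in V^{n-2},\qquad\tilde e\,c(\tilde v)\in V^{n-2}.
\]
Evaluate the B\'ezout identity at $x_1$, multiply it by $\tilde e\,c(\tilde v)$ and apply $L$. All three terms on the right vanish. The same argument applies to $x_2$ and $\tilde\psi$, and we obtain
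\begin{equation}\label{balance}
L(\tilde e\,c(\tilde v))=L(\tilde e\,c(\tilde\psi))=0\qquad\text{for }\deg c\le3n .
\end{equation}

\emph{Step 5: the functional $M$.} Since $L((t-1/n)^2)=0$, Lemma~\ref{lem:null} gives $L((t-1/n)p)=0$ for $p\in V^{2d-1}$. Define $L'(p(z)):=L(p(n\tilde z))$ for $\deg p\le8d$. The space $V^j$ contains $\R_{4j}[t,\tilde z]$. Hence $L'(p^2)\ge0$ and $L'(h_j(1/n,z)p^2)\ge0$ for $\deg p\le4n-C$, where $C$ does not depend on $n$. This includes the conditions \eqref{bit}.

Put $M(p(s)):=L'((1-e)p(s))$. By \eqref{balance}, $M(1)=1$. The required inequalities hold because $1-e=\frac12(1-e)^2$ modulo $e^2-1$. For $\deg c\le3n$, \eqref{balance} and \eqref{bit} give
\begin{align*}
M(c(v))=L'(c(v))&=L'\big((1+e)c(v)\big)=L'\big((1+e)c(\psi)\big)\\
&=L'\big((1-e)c(\psi)\big)=M(c(w)).
\end{align*}
So $M$ is $n$-stationary. Finally, $y-nO\tilde v=n(ty-O\tilde v)-n(t-1/n)y$, so $L$ vanishes on the square of each component of $y-nO\tilde v$. By Lemma~\ref{lem:null}, $L(p(y))=L'(p(Ov))=M(p(Ov))$ for $\deg p\le2d$.
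\end{proof}

\subsection{Stationary functionals of a machine}

\begin{dfn}[Machine]
A \emph{machine} consists of a point $q_1$ and polynomial maps $\Phi(t,q,\sigma)$ and $H(t,q)$. Its \emph{run of length $n$} is the sequence $q_1,\ldots,q_n$ given by
\[
q_{i+1}=\Phi\big(1/n,\,q_i,\,\sign H(1/n,q_i)\big).
\]
We require that, for large $n$, the runs are bounded uniformly in $n$ and no component of $H(1/n,\cdot)$ vanishes on them.
\end{dfn}

We close the run into a cycle by means of a time variable $\theta$ and a reset bit $r$. This is reminiscent of the Feynman--Kitaev clock \cite{ksv}. A further variable $\bar q$ records the last state. Take $v=(\theta,q,\bar q)$, $w=(\theta',q',\bar q')$, $u=(r,\sigma)$, and the constraints
\begin{equation}\label{cycle}
\begin{gathered}
r^2=r,\qquad\sigma_j^2=1,\qquad\sigma_jH_j(t,q)\ge0,\qquad\bar q'=\bar q,\\
(1-r)(\theta'-\theta-t)=0,\qquad(1-r)\big(q'-\Phi(t,q,\sigma)\big)=0,\\
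r(\theta-1)=0,\qquad r(\theta'-t)=0,\qquad r(q'-q_1)=0,\qquad r(\bar q-q)=0 .
\end{gathered}
\end{equation}
Let $v_i:=(i/n,q_i,q_n)$ for $i=1,\ldots,n$, and read indices cyclically. Let $P_n$ be uniform on the $n$ points
\[
v=v_i,\qquad w=v_{i+1},\qquad r=\mathbf 1_{i=n},\qquad\sigma=\sign H(1/n,q_i).
\]
These points are uniformly bounded and satisfy \eqref{cycle} at $t=1/n$, and $v,w$ have the same law under $P_n$.

\begin{prop}[Rigidity]\label{prop:rigid}
For large $n$, every $n$-stationary functional of \eqref{cycle} satisfies
\[
M(p(v))=\frac1n\sum_{i=1}^np(v_i)\qquad\text{for }\deg p\le3n .
\]
\end{prop}
\begin{proof}
Put $t=1/n$. The functional $M$ vanishes on the product of any equation in \eqref{cycle} with a polynomial of degree at most $6n$.

\emph{The time variable.} For univariate $c$ of degree at most $3n$, $M$ therefore vanishes on
\[
(1-r)\big(c(\theta')-c(\theta+t)\big)+r\big(c(\theta')-c(t)\big)-r\big(c(\theta+t)-c(1+t)\big).
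\]
Together with $M(c(\theta'))=M(c(\theta))$, this gives $M(c(\theta+t)-c(\theta))=M(r)\,(c(1+t)-c(t))$. Every $p$ of degree less than $3n$ has the form $c(\cdot+t)-c$. So $M(p(\theta))=M(r)\sum_{i=1}^np(i/n)$, and $p=1$ gives $M(r)=1/n$.

\emph{Conditioning on time.} Let $\omega:=\prod_i(\theta-i/n)$, and let $\ell_i(\theta)$ be the Lagrange polynomials of the nodes $i/n$. We have just seen that $M(\omega^2)=0$, so $M(\omega p)=0$ for $\deg p\le3n$. Put $M_i(p):=nM(\ell_i^2p)$. Then $M_i(1)=1$. Also, $M_i$ is nonnegative on $p^2$, and on its product with each constraint, for $\deg p\le2n$. As $\omega$ divides $1-\sum_i\ell_i^2$, we have $M=\frac1n\sum_iM_i$ on $\R_{2n}[s]$.

Say that $M_i$ \emph{fixes} a variable $x$ at $\alpha$ if $M_i((x-\alpha)^2)=0$. By Cauchy--Schwarz, $x$ may then be replaced by $\alpha$ under $M_i$ in any polynomial of degree at most $2n$. If an equation of \eqref{cycle} becomes $x-\alpha=0$ once the fixed variables are substituted, then multiplying it by $x-\alpha$ shows that $x$ is fixed too.

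Since $(\theta-i/n)\ell_i$ is proportional to $\omega$, $M_i$ fixes $\theta$ at $i/n$. For $i<n$, the equation $r(\theta-1)=0$ then fixes $r$ at $0$. Hence $M_n(r)=nM(r)=1$, and $r^2=r$ shows that $M_n$ fixes $r$ at $1$. In both cases, $M_i$ fixes $\theta'$ at the node of index $i+1$. For $\deg c\le2$, stationarity now gives
\begin{equation}\label{step}
M_{i+1}(c(v))=nM\big(\ell_{i+1}(\theta')^2c(w)\big)=\sum_jM_j\big(\ell_{i+1}(\theta')^2c(w)\big)=M_i(c(w)).
\end{equation}

\emph{Following the run.} The functional $M_n$ fixes $q'$ at $q_1$, so $M_1$ fixes $q$ at $q_1$ by \eqref{step}. Suppose that $M_i$ fixes $q$ at $q_i$, with $i<n$, and let $\varsigma:=\sign H_j(t,q_i)$. Modulo $\sigma_j^2-1$ we have $\sigma_j(\sigma_j-\varsigma)^2=-\varsigma(\sigma_j-\varsigma)^2$, so
\[
0\le M_i\big(\sigma_jH_j(t,q)(\sigma_j-\varsigma)^2\big)=-|H_j(t,q_i)|\;M_i\big((\sigma_j-\varsigma)^2\big).
\]
Thus $M_i$ fixes $\sigma$ at the correct signs, and then $q'$ at $q_{i+1}$. By \eqref{step}, $M_{i+1}$ fixes $q$ at $q_{i+1}$. At the end of this induction, $M_n$ fixes $\bar q$ at $q_n$. The equation $\bar q'=\bar q$ and \eqref{step} carry this value around the cycle.

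We have shown that $M(\ell_i^2\|v-v_i\|^2)=0$ for all $i$. By Cauchy--Schwarz, $M\big(\ell_i\,(p(v)-p(v_i))\big)=0$ for $\deg p\le3n$. Summing over $i$ concludes, since $\sum_i\ell_i=1$ and $M(\ell_i)=1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orbit}]
Take the machine $\Phi(t,q)=F(q)$, with no sign tests and with $q_1=F^2(y_0)$. For $n=d-1$ its last state is $q_n=F^d(y_0)\in\bY$. Apply Proposition~\ref{prop:hide} to \eqref{cycle} with $Ov=\bar q$, and then Proposition~\ref{prop:rigid}.
\end{proof}

\subsection{Prescribing the limit set}

Fix an integer $\varrho\ge1$, and let $\mathbb D$ be the set of dyadic rational multiples of $\varrho$ in $(-\varrho,\varrho)$. The next lemma uses the classical simulation of programs by piecewise affine maps \cite{kcg}.

\begin{lem}[Displaying a sequence of measures]\label{lem:display}
Let $(\lambda_j)_j$ be a computable sequence of measures whose atoms have coordinates in $\mathbb D$. One can compute a rational machine with a block of coordinates $o$ such that, along the run of length $n$, each $o_i$ is an atom of some $\lambda_j$, and
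\[
\frac1n\sum_{i=1}^n\delta_{o_i}-\lambda_{j(n)}\underset{n\to\infty}{\longrightarrow}0\qquad\text{in total variation}.
\]
Here $j(n)$ is nondecreasing and takes every large integer value.
\end{lem}
\begin{proof}
Let $o$ start at an atom of $\lambda_1$, and let $b$ be a buffer of the same dimension. Consider the instructions
\[
b\leftarrow0,\qquad b_l\leftarrow(b_l\pm\varrho)/2\ \text{ for one coordinate }l,\qquad o\leftarrow b,\qquad\text{wait},
\]
and number them $1,\ldots,Q-1$. From $b=0$, any point with coordinates in $\mathbb D$ can be written in the buffer. We form a word $S_j$ of instructions as follows: for each point of the $j$-th list, clear the buffer, write the point, copy it to $o$, and wait. The waiting time is the same for all these points. We take it so long that, during an execution of $S_j$, the empirical law of $o$ is within $1/j$ of $\lambda_j$ in total variation.

The words $S_j$ are computable. So some counter machine \cite{minsky}, started with empty counters, prints $S_1\#S_2\#\cdots$, at most one symbol per step.

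Encode a word $a_1\cdots a_p$ by $(\xi,\zeta):=(\sum_ia_iQ^{-i},Q^{-p})\in[0,1]^2$. Appending a letter $a$ gives $(\xi+a\zeta/Q,\zeta/Q)$. Moving the first letter $a$ to the end gives $(Q\xi-a+a\zeta,\zeta)$. The first letter is determined by the signs of the numbers $Q\xi-a+\zeta/2$, $a=1,\ldots,Q-1$, none of which is zero.

The coordinates of our machine are $b$, $o$, a time $\vartheta$ that starts at $0$ and increases by $t$ at each step, the integer state of the counter machine, its counters multiplied by $t$, and two encoded words, a \emph{draft} and a \emph{stored} word. The machine works in two phases.
\begin{itemize}
\item While $\vartheta^2-t-t^2/2<0$, it performs one step of the counter machine. A printed letter is appended to the draft. When $\#$ is printed, the draft replaces the stored word and is emptied.
\item Afterwards, it executes the first letter of the stored word, if there is one, and moves that letter to the end.
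\end{itemize}
The state is read by comparison with half-integers, and a scaled counter is tested for zero by comparison with $t/2$. Thus no test vanishes when $t=1/n$. For each pattern of signs the update is polynomial, and interpolation in $\sigma$ gives $\Phi$. All coordinates are bounded uniformly in $n$.

The first phase lasts $\lfloor\sqrt n\rfloor+1$ steps. Let $j(n)$ be the number of symbols $\#$ printed during it. This number is nondecreasing and unbounded, with increments at most one. The second phase repeats $S_{j(n)}$, whose length is at most $\sqrt n$. So all but $O(\sqrt n)$ steps of the run belong to complete executions of $S_{j(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(i) implies (ii).} Let $(\nu_j)_j$ be computable with accumulation set $\Lambda$, and choose $\varrho$ with $\bY\subset(-\varrho,\varrho)^k$. Replace each point of the $j$-th list by a pair $(\hat y,\kappa)$, where $\kappa=2^{-j}\varrho$ and $\hat y\in\mathbb D^k$ is within distance $\kappa$ of a nearest point of $\bY$. This can be done effectively, by Tarski's decision procedure. Call $\lambda_j$ the resulting measure. All accumulation points of $(\nu_j)_j$ are supported in $\bY$, so $\int\operatorname{dist}(\cdot,\bY)\,d\nu_j\to0$. Hence $\int p(\hat y)\,d\lambda_j-\int p\,d\nu_j\to0$ for every polynomial $p$.

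Take the machine of Lemma~\ref{lem:display}, with $o=(\hat y,\kappa)$, and its constraints \eqref{cycle}. Append variables $\eta,\eta'\in\R^k$ to $v$ and $w$, add the constraint $\kappa^2-\|\eta-\hat y\|^2\ge0$, and let $Ov=\eta$. To extend $P_n$, choose $\eta_i\in\bY$ within distance $\kappa_i$ of $\hat y_i$, and put $(\eta,\eta')=(\eta_i,\eta_{i+1})$ at the $i$-th point. Proposition~\ref{prop:hide} now provides a rational POP, and every step so far is effective.

Let $(L_d)_d$ be any optimal sequence of this POP. Let $M^d$ be the associated $n$-stationary functional, $n=d-1$. Proposition~\ref{prop:rigid} applies to its restriction to the old variables. By Lemma~\ref{lem:display}, for every fixed $p$,
\[
M^d(p(\hat y))-\int p\,d\nu_{j(n)}\to0,\qquad M^d(\|\eta-\hat y\|^2)\le M^d(\kappa^2)\to0 .
\]
For fixed $\alpha$, the numbers $M^d(\eta^\alpha)=L_d(y^\alpha)$ and $M^d(\hat y^\alpha)$ are bounded. By Cauchy--Schwarz, so is each mixed moment of $(\eta,\hat y)$. Writing $p(\eta)-p(\hat y)=\sum_l(\eta_l-\hat y_l)\,p_l(\eta,\hat y)$ and using Cauchy--Schwarz again, we get
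\[
L_d(p(y))-\int p\,d\nu_{j(d-1)}\to0 .
\]
Since $j(\cdot)$ is nondecreasing and takes every large value, (ii) follows from the Fact.

\smallskip
\emph{(ii) implies (iii)} is immediate.

\smallskip
\emph{(iii) implies (i).} Let $\varrho\ge R$ be an integer. Let $\mathcal N_d$ be the finite set of uniform measures on lists of at most $d$ rational points of $[-\varrho,\varrho]^k$, with denominators at most $d$. These sets increase, and their union is dense in $\mathcal P([-\varrho,\varrho]^k)$. Put
\[
\Delta_d(L,\nu):=\sum_{|\alpha|\le2d}(2\varrho)^{-|\alpha|}\Big|L(y^\alpha)-\int y^\alpha d\nu\Big| .
\]
For each order $d$ in turn, output every $\nu$ that minimizes $\Delta_d(L,\cdot)$ on $\mathcal N_d$ for at least one solution $L$ of \eqref{mom}. This is a first-order condition over the reals with rational coefficients, so the output is a computable sequence.

Suppose that solutions $L_d$ converge, along a subsequence, to a measure with $y$-marginal $\nu$. Along it, $\min_{\mathcal N_d}\Delta_d(L_d,\cdot)\to0$ by density and dominated convergence, so any corresponding minimizers converge to $\nu$. Thus every element of $\Lambda$ is an accumulation point of the output. Conversely, such an accumulation point is a limit of minimizers attached to solutions of increasing orders. By the Fact, these solutions have a convergent subsequence, and the same argument shows that the limit is in $\Lambda$.
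\end{proof}

\section{Discussing forced divergence}

We first record some consequences of Theorem~\ref{thm:main}.

\begin{cor}[to Theorem \ref{thm:main}]\leavevmode
\begin{enumerate}
\item[(a)] For every $\bY$ as in Theorem~\ref{thm:main}, there is a rational POP with set of minimizers $\bY\times\{0\}$ for which every optimal sequence accumulates at every optimal measure.
\item[(b)] No algorithm decides whether a rational POP with exactly two minimizers has a convergent optimal sequence. The same holds for deciding whether all its optimal sequences converge.
\item[(c)] There is a rational POP with exactly two minimizers whose optimal sequences all converge to the same measure, and the weights of this measure are not computable numbers.
\end{enumerate}
\end{cor}
\begin{proof}
For (a), choose $\varrho$ with $\bY\subset(-\varrho,\varrho)^k$. For each $d$, list the elements of $\mathcal N_d$ whose atoms are within distance $k/d$ of $\bY$. The accumulation set is $\mathcal P(\bY)$.

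For (b) and (c), take $\bY=\{0,1\}$ and $\nu_j=a_j\delta_1+(1-a_j)\delta_0$, where $(a_j)_j$ is a computable sequence of rationals in $[0,1]$. For (b), let $a_j=0$ if a given Turing machine halts within $j$ steps, and $a_j=j\bmod2$ otherwise. Then all optimal sequences converge if the machine halts, and none does otherwise. For (c), take an increasing sequence with a noncomputable limit \cite{specker}.
\end{proof}

The general construction uses many variables, but forced divergence already occurs in small problems. With variables $(y,a,b)$ and the shorthand $\xi:=b(b-1)$, consider
\begin{equation}\label{small}
\begin{aligned}
\min\quad&4a+\xi\\
\text{s.t.}\quad&y(1-y)=0,\qquad ya=0,\qquad(1-y)b=0,\\
&(1-y)\gamma(a)\ge0,\qquad\gamma(\xi)\ge0,\qquad4-y^2-a^2-b^2\ge0 .
\end{aligned}
\end{equation}
Its value is $0$, and its minimizers are $(0,0,0)$, $(1,0,0)$ and $(1,0,1)$.

\begin{prop}[Alternation in three variables]\label{prop:small}
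For $d\ge4$, every solution $L_d$ of the order $d$ relaxation of \eqref{small} satisfies $L_d(y)=d\bmod2$.
\end{prop}
\begin{proof}
Let $n:=\lfloor d/2\rfloor$ and let $L$ be feasible. The three equations and $A_{d-1}(0)=A_n(0)=1$ give
\begin{align*}
0&\le L\big((A_{d-1}(a)-y)^2\big)=L(A_{d-1}(a)^2)-L(y),\\
0&\le L\big((A_n(\xi)-1+y)^2\big)=L(A_n(\xi)^2)-L(1-y).
\end{align*}
The constraints $(1-y)\gamma(a)$ and $\gamma(\xi)$ admit multipliers of degrees $d-3$ and $d-4$. Hence
\[
L(\gamma(a)B_{d-1}(a)^2)=L((1-y)\gamma(a)B_{d-1}(a)^2)\ge0,\qquad L(\gamma(\xi)B_n(\xi)^2)\ge0 .
\]
Inserting these four inequalities in \eqref{pell} yields
\begin{equation}\label{two}
L(4a+\xi)\ge-4\eps_{d-1}\,L(1-y)-\eps_n\,L(y),\qquad\text{with }L(y)\in[0,1].
\end{equation}

Both extreme values of this bound are attained. The law with $y=b=0$ and $a\sim\mu_{d-1}$ is feasible by Lemma~\ref{lem:hs}, and its cost is $-4\eps_{d-1}$. Next take $y=1$, $a=0$ and $b=\frac12\pm(x+\frac14)^{1/2}$, with $x\sim\mu_n$ and an independent uniform sign. Then $\xi=x$, the cost is $-\eps_n$, and all constraints but $\gamma(\xi)\ge0$ hold pointwise. A polynomial $p(b)$ of degree at most $d-4\le2n-3$ can be written $p_0(\xi)+(b-\frac12)p_1(\xi)$ with $p_0,p_1\in\R_{n-2}[x]$. The mean of $\gamma(\xi)p^2$ is
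\[
\langle p_0,p_0\rangle+\tfrac14\langle p_1,p_1\rangle+\langle xp_1,p_1\rangle\ge0,
\]
so this law is feasible as well.

Finally, $4\eps_{d-1}=\frac1{(d-1)(d-2)}$. For even $d$, $\eps_n=\frac1{d(d-2)}$ is strictly smaller, and for odd $d$, $\eps_n=\frac1{(d-1)(d-3)}$ is strictly larger. By \eqref{two}, optimality forces $L(y)=0$ in the first case and $L(y)=1$ in the second.
\end{proof}

\begin{rem}[The optimal values give no warning]
By Step~3 of Proposition~\ref{prop:hide}, all the problems built for Theorems~\ref{thm:orbit} and~\ref{thm:main} have the same relaxation values for large $d$, with $f^\star-f_d\sim1/(2d^2)$. These values do not reveal whether the solutions converge.
\end{rem}

\begin{rem}[Scope]
If $f_d=f^\star$ at some order, then any optimal measure solves all later relaxations, and a convergent optimal sequence exists. Forced divergence therefore requires the failure of finite convergence, which is nongeneric \cite{nie}. Here the failure comes from the degenerate constraint $\gamma\ge0$. We do not know whether forced divergence can occur when the ball is the only constraint. Our statements concern exact solutions of \eqref{mom}, and we make no claim about solvers that work at a fixed precision.
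\end{rem}

\section{Conclusion}

Without uniqueness, the subsequential convergence proved in \cite{tacchi} cannot be improved, even for polynomial optimization with two minimizers. No rule for choosing among the solutions of each relaxation restores convergence in general, because a problem can impose the same asymptotic behavior on all of them. This behavior can follow any bounded polynomial orbit, and for rational data its limit set is restricted only by optimality and computability. A general method for obtaining convergent pseudo-moments must therefore either modify the relaxations or accept solutions that are not exactly optimal.

\end{document}
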